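# The Exact Value of an Epoch: Optimal Multi-Pass Learning with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest population risk that can be reached in $K$ passes over a training set by an algorithm that cannot store it. The setting is convex learning of a generalized linear model, such as least squares or logistic regression, from $n=\alpha d$ Gaussian examples in dimension $d\to\infty$. The learner reads the examples cyclically, keeps $o(d^2)$ bits, and may compute without limit. For every real $K>0$, the optimal risk is given by the solution of a scalar delay equation. An incremental gradient method with $O(d\log d)$ bits comes arbitrarily close to it.

For least squares with a Gaussian prior, reaching error $v$ in one pass takes asymptotically $d(\ln(1/v)-1+v)$ more examples than reaching it in many passes. For more general priors, no learner with subquadratic memory beats approximate message passing in any constant number of passes, even when the sample nearly determines the target. This barrier needs no complexity assumption and no restriction to first-order methods.

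## 1 Introduction

Learning algorithms usually read their training set several times, although worst-case theory gives little reason to do so. In stochastic convex optimization, one pass of stochastic gradient descent (SGD) is already minimax optimal. Vansover-Hager, Koren and Livni (2025) construct non-smooth problems, in dimension proportional to the sample size, on which a second pass raises its excess risk to a constant. They ask what happens for smooth losses, for linear predictors, and partway through the second pass.

On such problems further passes often help, and several works prove that they help a particular algorithm. This does not show that the passes were needed, since a better algorithm might have extracted as much from the first one. Indeed, an algorithm that copies the data into memory never needs a second pass. An epoch therefore has a definite value only under a memory constraint:

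> *What is the smallest population risk that any algorithm can reach in $K$ epochs, if it cannot store its training set?*

We answer this question exactly for smooth convex generalized linear models with Gaussian features and $n=\alpha d$ examples. The training set consists of $\Theta(d^2)$ numbers, and we allow every algorithm with $o(d^2)$ bits. This includes finite-precision SGD with any step sizes, momentum, variance reduction, sketched second-order methods, and exponential-time procedures.

### 1.1 Our contributions

- **The optimal learning curve.** The best estimation error after $K$ passes is $v(K)=\operatorname{mmse}(\gamma(K))$, where
$$\gamma(K)=\alpha\int_{(K-1)_+}^{K}\Psi\big(\operatorname{mmse}(\gamma(u))\big)\,du. \tag{1}$$
Here $\operatorname{mmse}$ depends only on the prior and $\Psi$ only on the loss. The lower bound (Theorem 3.1) is our main result, and an incremental gradient method matches it (Theorem 3.2).

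- **Sufficiency and population risk.** Given one vector computed by that method, the state of any subquadratic-memory learner carries almost no further information about the target. This also determines the optimal excess population risk (Theorem 3.3).

- **Two separations.** We compute the price of being limited to one pass in least squares (Corollary 4.1). We also show that the error of approximate message passing (AMP) is the exact limit of constant-pass learning with subquadratic memory (Corollary 4.2).

### 1.2 Discussion and open questions

Equation (1) has a simple reading. The learner effectively sees the target through Gaussian noise, at signal-to-noise ratio $\gamma$. An example contributes $\Psi(v)/d$ to this ratio, where $v$ is the learner's error when it *last read* that example. Rereading replaces the old contribution with a larger one, because the label can now be compared with a better prediction. The curve has a kink at the end of the first epoch, when old contributions begin to be replaced.

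**Open questions.** Our results concern the best algorithm for a family of distributions. They do not bound SGD on worst-case smooth losses. They also leave three extensions open.

- The order of the examples is the same in every pass. Reshuffling breaks the conditional independence that the proof uses.
- The number of passes is an arbitrary constant. Does the AMP barrier persist whenever the number of passes times the memory is $o(d^2)$?
- The features are isotropic, and the prior and likelihood are smooth. Discrete priors, noiseless labels and unknown covariance are not covered.

### 1.3 Additional related work

**Data reuse.** Burla and Livni (2026) give further worst-case overfitting results in linear dimension. Pillaud-Vivien et al. (2018), Sekhari et al. (2021) and Kovačević et al. (2026) show that reuse can improve on one-pass SGD. Fan and Wang (2026) characterize the high-dimensional dynamics of multi-pass SGD. These results concern specific algorithms.

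**Memory lower bounds.** Raz (2016) proved that learning parities needs quadratic memory or exponentially many examples, and Lyu et al. (2023) extended this to constantly many passes. For regression, Sharan et al. (2019) showed that one pass with subquadratic memory needs $\Omega(d\log\log(1/\epsilon))$ nearly noiseless Gaussian examples to reach accuracy $\epsilon$. Related bounds appear in Dagan et al. (2019) and Dudeja and Hsu (2024). Such bounds cover regimes that ours does not, but they determine the sample size at best up to constant factors. When $n=\Theta(d)$, the learning curve depends on exactly those constants. To our knowledge, it was unknown even for one pass of least squares.

**Message passing and online learning.** AMP (Donoho et al., 2009; Rangan, 2011) is conjectured to be optimal among efficient algorithms for many generalized linear models (Barbier et al., 2019). Celentano et al. (2020) and Montanari and Wu (2024) prove its optimality among first-order methods with a bounded number of iterations. We replace their restriction on the form of the algorithm with a restriction on memory.

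For $K\le1$, curves of the form (1) go back to the statistical physics of online learning, where they describe particular families of update rules (Kinouchi and Caticha, 1992; Opper, 1996; Manoel et al., 2017). Our algorithm is a block form of these rules, with the deletion step of expectation propagation (Minka, 2001).

**Techniques.** The use of the Fisher information of a short message follows Barnes et al. (2020). We also use an inequality for protocols due to Maurer (1993) and Ahlswede and Csiszár (1993), and stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022). Lemma 5.5 is related in spirit to the orthogonal vector game of Marsden et al. (2022).

## 2 Problem Setup

**The learning problem.** The target $\theta\in\mathbb R^d$ has i.i.d. coordinates with law $\pi$. Given $\theta$, the examples $(x_i,y_i)$, $i\le n$, are independent, with
$$x_i\sim N(0,I_d/d),\qquad s_i=\langle x_i,\theta\rangle,\qquad y_i\sim p(\cdot\mid s_i).$$
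We let $d\to\infty$ with $n/d\to\alpha>0$. The loss of $w$ on $(x,y)$ is $-\log p(y\mid\langle x,w\rangle)$, and the population risk $F(w)$ is its expectation on a fresh example. Put $g(y,s)=\partial_s\log p(y\mid s)$. We make two assumptions throughout.

- **(A1)** The prior has second moment $1$ and density proportional to $\exp(-c\theta^2/2+\chi(\theta))$. Here $c>0$, and $\chi$ is $C^1$ with $\chi,\chi'$ bounded.
- **(A2)** The function $\log p(y\mid\cdot)$ is $C^2$, with $-L\le\partial_sg\le0$. Labels can be generated as $y=\varphi(s,\xi)$ with $\xi\sim N(0,1)$, where $|g(\varphi(s,\xi),0)|\le C(1+|s|+|\xi|)$.

The first assumption includes arbitrarily fine smoothings of binary and sparse priors. The second includes logistic regression, probit regression and least squares. In least squares, $y=s+\sigma\xi$ with $\sigma>0$, and $F(w)-F(\theta)=\|w-\theta\|^2/(2\sigma^2d)$.

**Multi-pass learners.** A $K$-pass learner with $M$ bits reads the examples in cyclic order, making $\lfloor Kn\rfloor$ reads. After each read it updates a state in $\{0,1\}^M$. The update is any measurable function of the state, the example, the time and a random seed. The output $\widehat w$ is a function of the final state and the seed. The learner may know $\pi$ and $p$.

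**The two scalar functions.** Let $G,G'$ denote independent standard normal variables. Let $\pi_{h,\gamma}$ be the density proportional to $\pi(\theta)e^{h\theta-\gamma\theta^2/2}$, and let $\mu(h,\gamma)$ be its mean. For a vector $h$, the same symbols denote the product measure and its mean. For a scalar $\theta\sim\pi$, define
$$\operatorname{mmse}(\gamma)=\mathbb E\big(\theta-\mu(\gamma\theta+\sqrt\gamma\,G,\gamma)\big)^2.$$
For $v\in(0,1]$, let $\Omega=\sqrt{1-v}\,G$, $S=\Omega+\sqrt v\,G'$ and $Y\sim p(\cdot\mid S)$. Define
$$\widehat g(y,\omega,v)=\frac{\int g(y,s)\,p(y\mid s)\,e^{-(s-\omega)^2/2v}\,ds}{\int p(y\mid s)\,e^{-(s-\omega)^2/2v}\,ds},\qquad \Psi(v)=\mathbb E\,\widehat g(Y,\Omega,v)^2.$$
Thus $\widehat g(Y,\Omega,v)=\mathbb E[g(Y,S)\mid Y,\Omega]$.

By Lemmas C.1 and C.2, the function $\Phi=\Psi\circ\operatorname{mmse}$ is bounded, nondecreasing and Lipschitz. Picard iteration therefore gives a unique continuous solution $\gamma$ of (1). We set $v(K)=\operatorname{mmse}(\gamma(K))$.

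## 3 Population Risk Bounds

### 3.1 Lower bound for all multi-pass learners

**Theorem 3.1.** *Fix $K>0$. Every sequence of $K$-pass learners with $o(d^2)$ bits satisfies*
$$\liminf_{d\to\infty}\frac1d\,\mathbb E\|\widehat w-\theta\|^2\ \ge\ v(K).$$

The full proof is in Section 5.

*Proof sketch.* Divide the sample into blocks of $\delta d$ examples. Run the learner alongside the algorithm of Section 3.2, and record their states after each block. A block with design matrix $X$ has log-likelihood gradient $X^\top g$. What the record reveals about $\theta$ is governed by the conditional means of these vectors.

A record of $o(d^2)$ bits can describe $X^\top$ on only $o(d)$ directions. It can therefore capture $X^\top g$ only to the extent that $g$ is predictable without knowing $\theta$. An integration by parts shows that the reference algorithm already predicts $g$ as well as possible, unless the learner has gained extra information from the other blocks.

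In later passes the learner might try to aim that extra information at the row space of $X$, which it has seen before. We show that this also requires quadratic memory. These facts give a linear recursion for the learner's advantage, with a source term that vanishes as $\delta\to0$.

### 3.2 Matching upper bound

Fix an integer $m\ge\alpha$ and put $\delta=\alpha/m$. Divide the sample into $m$ consecutive blocks of size $k=n/m$. If $m$ does not divide $n$, use the boundaries $\lfloor jn/m\rfloor$, which changes no limit below.

Step $t=1,2,\dots$ reads block $D_t$, with design matrix $X_t\in\mathbb R^{k\times d}$, where $D_{t+m}=D_t$. The set $U_t=\{u\ge1:t-m<u<t\}$ indexes the latest visits to the *other* blocks. The algorithm computes
$$
\begin{aligned}
&h_t=\sum_{u\in U_t}r_u,\qquad \gamma_t=\sum_{u\in U_t}a_u,\qquad v_t=\operatorname{mmse}(\gamma_t),\qquad a_t=\delta\,\Psi(v_t),\\
&w_t=\mu(h_t,\gamma_t),\qquad \widehat g_{t}=\big(\widehat g(y_i,\langle x_i,w_t\rangle,v_t)\big)_{i\in D_t},\qquad r_t=X_t^\top\widehat g_t+a_tw_t .
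\end{aligned}\tag{2}
$$
The vector $r_t$ is accumulated one example at a time. Its entries are rounded to multiples of $d^{-3}$ and clipped to $[-d,d]$. The output is $w_{\lfloor Km\rfloor+1}$, which needs only the first $\lfloor Km\rfloor$ steps.

**Theorem 3.2.** *For every $K,\epsilon>0$ and every sufficiently large fixed $m$, algorithm (2) is a $K$-pass learner with $O(d\log d)$ bits, and*
$$\limsup_{d\to\infty}\frac1d\,\mathbb E\|\widehat w-\theta\|^2\le v(K)+\epsilon.$$

The proof is in Appendix A.

### 3.3 Sufficiency and excess risk

Let $\kappa(s,s')=\mathrm{KL}(p(\cdot\mid s)\,\|\,p(\cdot\mid s'))$. For $B\ge1$, define
$$\mathcal R_B(v)=\min_{|c|\le B}\ \mathbb E\,\kappa\big(\sqrt{1-v}\,G+\sqrt v\,G',\ cG\big).$$

**Theorem 3.3.** *Fix $K,\epsilon>0$ and $B\ge1$.*

*(a) There is a vector $h\in\mathbb R^d$, computed by (2) in at most $K+\epsilon$ passes, such that every sequence of $K$-pass learners with $o(d^2)$ bits satisfies*
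$$\limsup_{d\to\infty}\frac1d\, I(\theta;\ \text{final state and seed}\mid h)\le\epsilon.$$

*(b) Every such sequence with $\|\widehat w\|\le B\sqrt d$ satisfies*
$$\liminf_{d\to\infty}\mathbb E[F(\widehat w)-F(\theta)]\ge\mathcal R_B(v(K)).$$
*A rescaling of the output of (2) attains this bound to within $\epsilon$.*

The proof is in Appendix B.

## 4 The Value of Additional Epochs

Picard iteration for (1), started at zero, preserves monotonicity in $K$. It also preserves the bound $\gamma\le\gamma^*$ whenever $\alpha\Phi(\gamma^*)\le\gamma^*$. Hence $\gamma(K)$ is nondecreasing and converges to the smallest solution $\gamma_\infty$ of $\gamma=\alpha\Phi(\gamma)$. The value $v_{\rm AMP}=\operatorname{mmse}(\gamma_\infty)$ is the limiting error of Bayes-optimal AMP (Rangan, 2011; Barbier et al., 2019).

**Corollary 4.1.** *For least squares with $\pi=N(0,1)$, the errors $v_1=v(1)$ and $v_\infty=\lim_{K\to\infty}v(K)$ satisfy*
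$$\alpha=\ln\frac1{v_1}+\sigma^2\Big(\frac1{v_1}-1\Big),\qquad \alpha=1-v_\infty+\sigma^2\Big(\frac1{v_\infty}-1\Big).$$
*For every finite $K$ we have $v(K)>v_\infty$, and*
$$\lim_{\sigma\to0}\frac1{v(K)}=\sum_{j=0}^{\lfloor K\rfloor}\frac{(-\alpha(K-j))^j}{j!}\,e^{\alpha(K-j)}.$$

*Proof.* Here $\Psi(v)=1/(v+\sigma^2)$ and $z:=1/v=1+\gamma$. For $K\le1$, equation (1) reads $(1/z+\sigma^2)z'=\alpha$, which gives the first formula. The second is the fixed-point equation. Since $\Phi$ is strictly increasing, (1) rules out a first time at which $\gamma=\gamma_\infty$.

As $\sigma\to0$, the $1$-Lipschitz functions $\Phi(\gamma)$ converge locally uniformly to $1+\gamma$. So $z$ converges to the solution of $z'(K)=\alpha z(K)-\alpha z(K-1)\mathbf 1_{K>1}$ with $z(0)=1$. Differentiating the displayed sum shows that it is this solution. ∎

At low noise, one pass thus gives $1/v=e^{\alpha}$ and two passes give $e^{2\alpha}-\alpha e^\alpha$. A second epoch of fresh data would give $e^{2\alpha}$.

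The value $v_\infty$ is the error of optimally tuned ridge regression (Dobriban and Wager, 2018), which $O(d^2\log d)$ bits can attain in one pass. The exponent $2$ in Theorem 3.1 is therefore optimal.

**Corollary 4.2.** *No learner with $o(d^2)$ bits and a constant number of passes has asymptotic error below $v_{\rm AMP}$. Moreover, for every $\epsilon\in(0,1/2)$ there is a least-squares problem satisfying (A1) and (A2) with $v_{\rm AMP}\ge1-\epsilon$, on which an estimator with access to the whole sample has asymptotic error at most $\epsilon$.*

*Proof.* The first claim follows from Theorem 3.1 and $v(K)\ge v_{\rm AMP}$.

For the second, put $\alpha=\epsilon/4$ and let $\sigma$ be small. Mix narrow smooth bumps at $\pm1$ with a small Gaussian component, and rescale. This gives a symmetric prior satisfying (A1), with $\mathbb E\theta_1^4\le2$ and $\mathbb E(|\theta_1|-1)^2\le\sigma^2$. Lemma C.1 gives $\operatorname{mmse}(\epsilon/2)\ge1-\epsilon\ge1/2$. Hence $\alpha\Phi(\epsilon/2)\le\epsilon/2$, and $v_{\rm AMP}\ge1-\epsilon$.

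Now let $(X,y)$ be the whole sample, let $\theta^0=\operatorname{sign}(\theta)$, and let $\widehat\theta$ minimize $\|y-Xw\|$ over $w\in\{\pm1\}^d$. With probability tending to one, $\|y-X\theta^0\|\le2\sigma\sqrt n$, and so $\|X(\widehat\theta-\theta^0)\|\le4\sigma\sqrt n$. For a fixed $z$ with $\|z\|^2\ge\epsilon d/4$, the chi-squared lower tail gives
$$\Pr(\|Xz\|\le4\sigma\sqrt n)\le(14\sigma/\sqrt\epsilon)^n.$$
For small $\sigma$, a union bound over the cube gives $\|\widehat\theta-\theta^0\|^2\le\epsilon d/4$ with probability tending to one. The error is then at most $\epsilon/2+2\sigma^2+o(1)$. ∎

## 5 Proof of Theorem 3.1

Fix $m$ and put $T=\lceil Km\rceil$. Constants $C$ depend only on $\pi,p,\alpha,K$. Terms $o(\cdot)$ refer to $d\to\infty$ and may also depend on $m$ and the learner. By fixing a seed for each $d$, we may assume that the learner is deterministic.

Let $g_t=(g(y_i,s_i))_{i\in D_t}$. We use freely that $\|X_t\|$ and $\|g_t\|/\sqrt k$ have bounded moments of every order, and that $\|X_t\|\le3$ except with probability $e^{-\Omega(d)}$.

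### 5.1 Transcripts and residuals

Run the learner and algorithm (2) together for $T$ steps. The learner idles once it has used up its reads. Let $\Pi_t$ consist of $r_1,\dots,r_t$ and the learner's states at the ends of the first $t$ steps. Its entropy is $H(\Pi_t)=o(d^2)$.

**Lemma 5.1.** *Let $t\le T$, and let $u$ range over $U_t\cup\{t\}$.*

*(a) Given $(\Pi_t,\theta)$, the $m$ blocks are independent, and $D_u$ has the same law as it has given $(\Pi_u,\theta)$.*

*(b) The likelihood of $\Pi_t$ is a product $\prod_uL_u(\theta)$, where $\nabla\log L_u=\mathbb E[X_u^\top g_u\mid\Pi_u,\theta]$. The likelihood of $(\Pi_t,D_t)$ is obtained by replacing $L_t$ with the likelihood of $D_t$.*

*(c) $I(\theta;D_t\mid\Pi_t)\le Ck$.*

*Proof.* Each entry of the transcript is a function of the earlier entries and one block. So each value of $\Pi_t$ corresponds to a product event $\bigcap_u\{D_u\in A_u\}$, where $A_u$ is determined by $\Pi_u$. Since the blocks are independent given $\theta$, this proves (a). It also proves (b), with $L_u(\theta)=\Pr(D_u\in A_u\mid\theta)$. Differentiation under the integral is justified by (A2) and the bound $p(y\mid s')\le p(y\mid s)e^{g(y,s)(s'-s)}$.

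For (c), let $O$ consist of $\theta$ and the blocks other than $D_t$. Given the past, each new entry is a function of $D_t$ alone or of $O$ alone. Conditioning on it cannot increase their mutual information. Hence
$$I(\theta;D_t\mid\Pi_t)\le I(O;D_t)=I(\theta;D_t)\le k\,\mathbb E\kappa(s_1,0)\le kL/2.\qquad∎$$

Define the residual of a block and its conditional mean by
$$\Delta_t=X_t^\top g_t-(r_t-a_t\theta),\qquad e_t=\mathbb E[\Delta_t\mid\Pi_t,\theta].$$
Then $\nabla\log L_t=r_t-a_t\theta+e_t$. If $e_t$ were zero, the block would act on the posterior exactly as a Gaussian observation of $\theta$ with precision $a_t$. We control the stronger quantity
$$\rho_t=\limsup_{d\to\infty}\ \frac1k\,\sup_P\ \mathbb E\|P\Delta_t\|^2,$$
where $P$ ranges over orthogonal projections of rank at most $k$ that are functions of $(\Pi_t,\theta)$.

We will integrate by parts using the Stein kernel $\tau(\cdot\,;h,\gamma)$ of $\pi_{h,\gamma}$, which lies in $[0,C]$ by Lemma C.1. For vectors $\theta$ and $h$, write $\tau$ for the diagonal matrix with entries $\tau_j=\tau(\theta_j;h_j,\gamma)$. If $\nu$ is proportional to $\pi_{h,\gamma}e^{\Lambda}$, then
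$$\mathbb E_\nu\big[(\theta_j-\mu(h_j,\gamma))f\big]=\mathbb E_\nu\big[\tau_j(\partial_jf+f\,\partial_j\Lambda)\big]. \tag{3}$$
In every use below, $\nu$ has Gaussian tails, $\nabla\Lambda$ is square integrable and $f$ is Lipschitz, so there are no boundary terms. Let $\tau_t$ be the matrix corresponding to $(h_t,\gamma_t)$, and put
$$\bar\Delta_t=\sum_{u\in U_t}\Delta_u,\qquad \bar e_t=\sum_{u\in U_t}e_u.$$

The next lemma concerns only algorithm (2). It is proved in Appendix A.

**Lemma 5.2.** *The following hold for fixed step indices.*

*(a) Let the steps in $U$ read distinct blocks, and put $h=\sum_{u\in U}r_u$ and $\gamma=\sum_{u\in U}a_u$. The empirical law of $(\theta_j,h_j)$ converges in probability to the law of $(\theta_1,\gamma\theta_1+\sqrt\gamma G)$, together with its second moments. Both $\|\mu(h,\gamma)-\theta\|^2/d$ and $\operatorname{tr}\tau/d$ converge to $\operatorname{mmse}(\gamma)$ in $L^2$.*

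*(b) If steps $u$ and $u'$ read different blocks, then $\mathbb E\langle\Delta_u,\Delta_{u'}\rangle=o(d)$.*

*(c) $\mathbb E\|X_t\tau_t\bar\Delta_t\|^2=\delta\,\mathbb E\|\tau_t\bar\Delta_t\|^2+o(d)$.*

*(d) $\mathbb E\|X_t\tau_tX_t^\top g_t-v_tg_t\|^2\le C\delta k+o(d)$.*

Taking $P$ to be the projection onto $e_u$ gives $\mathbb E\|e_u\|^2\le k\rho_u+o(d)$. For distinct $u,u'\in U_t\cup\{t\}$, Lemma 5.1(a) gives $\mathbb E\langle e_u,e_{u'}\rangle=\mathbb E\langle\Delta_u,\Delta_{u'}\rangle=o(d)$. Therefore
$$\mathbb E\Big\|\sum_{u\in U}e_u\Big\|^2\le k\sum_{u\in U}\rho_u+o(d)\qquad\text{for every }U\subseteq U_t\cup\{t\}. \tag{4}$$

### 5.2 One step

Fix $t\le T$, and drop the subscript $t$ from $\Pi,D,X,g,\widehat g,w,v,\tau,\bar\Delta$ and $\bar e$. We first show that extra information from the other blocks cannot be concentrated on the row space of $X$.

**Lemma 5.3.** $\displaystyle\ \mathbb E\|X\tau\bar e\|^2\le C\delta k\sum_{u\in U_t}\rho_u+o(d)$.

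*Proof.* Let $\Sigma_u=\operatorname{Cov}(\Delta_u\mid\Pi,\theta)$ and $\Sigma=\sum_{u\in U_t}\Sigma_u$. Given $(\Pi,\theta)$, the matrix $\tau$ is fixed, and $X$ and the vectors $\Delta_u$, $u\in U_t$, are independent. Thus
$$
\begin{aligned}
\mathbb E\|X\tau\bar\Delta\|^2&=\mathbb E\|X\tau\bar e\|^2+\mathbb E\operatorname{tr}(X\tau\Sigma\tau X^\top),\\
\mathbb E\|\tau\bar\Delta\|^2&=\mathbb E\|\tau\bar e\|^2+\mathbb E\operatorname{tr}(\tau\Sigma\tau).
\end{aligned}\tag{5}
$$

Choose $\beta\to\infty$ so slowly that $\beta\sqrt{H(\Pi)}=o(d)$. Split $\Sigma_u=\Sigma_u^++\Sigma_u^-$ according to whether its eigenvalues exceed $\beta$. If $\operatorname{tr}\Sigma_u\le\beta k$, then $\Sigma_u^+$ has rank at most $k$. It is also a function of $(\Pi_u,\theta)$. Consequently
$$\mathbb E\operatorname{tr}\Sigma_u^+\le k\rho_u+o(d)+\frac{\mathbb E(\operatorname{tr}\Sigma_u)^2}{\beta k}=k\rho_u+o(d),$$
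where we used $\mathbb E\|\Delta_u\|^4=O(d^2)$.

The matrix $A=\tau(\sum_u\Sigma_u^-)\tau$ is a function of $(\Pi,\theta)$ and satisfies $0\preceq A\preceq Cm\beta I$. Since $X$ is independent of $\theta$, we have $I(X;\Pi,\theta)\le H(\Pi)$. Lemma C.3(b) now gives
$$
\begin{aligned}
\mathbb E\operatorname{tr}(X\tau\Sigma\tau X^\top)&\ge\mathbb E\operatorname{tr}(XAX^\top)\ge\delta\,\mathbb E\operatorname{tr}A-o(d)\\
&\ge\delta\,\mathbb E\operatorname{tr}(\tau\Sigma\tau)-C\delta k\sum_{u\in U_t}\rho_u-o(d).
\end{aligned}
$$
Combining this with (5) and Lemma 5.2(c), we obtain
$$\mathbb E\|X\tau\bar e\|^2\le\delta\,\mathbb E\|\tau\bar e\|^2+C\delta k\sum_{u\in U_t}\rho_u+o(d).$$
Apply (4) to the first term. ∎

Next we show that $\widehat g$ is nearly the best prediction of $g$. We allow the predictor to see the transcript, the whole block and a very noisy copy of $g$. For $\lambda\in[0,\delta]$ and an independent $N\sim N(0,I_k)$, put
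$$V=\sqrt\lambda\,g+N,\qquad \mathcal F=(\Pi,D,V),\qquad g^*=\mathbb E[g\mid\mathcal F].$$

**Lemma 5.4.** *Uniformly in $\lambda\in[0,\delta]$,*
$$\mathbb E\|g^*-\widehat g\|^2\le C\,\mathbb E\|X\tau\bar e\|^2+C\delta k+o(d).$$

*Proof.* By Lemma 5.1(b), the law of $\theta$ given $\mathcal F$ is proportional to $\pi_{h_t,\gamma_t}e^\Lambda$, where
$$\nabla\Lambda=\bar e+X^\top g+\sqrt\lambda\,X^\top\operatorname{diag}\big(\partial_sg(y_i,s_i)\big)(V-\sqrt\lambda\,g).$$
Since $V-\sqrt\lambda\,g=N$ and $\lambda\le\delta$, Lemma 5.2(d) yields
$$\mathbb E\|X\tau\nabla\Lambda-vg\|^2\le3\,\mathbb E\|X\tau\bar e\|^2+C\delta k+o(d). \tag{6}$$

Let $\omega_i=\langle x_i,w\rangle$. Lemma C.2(b) gives a function $f_i$, determined by $\mathcal F$, with $|f_i|,|f_i'|\le C$ and
$$vf_i'(s)+\big(vg(y_i,s)-(s-\omega_i)\big)f_i(s)=v\big(g(y_i,s)-\widehat g_i\big).$$
Apply (3) to $f_i(\langle x_i,\theta\rangle)$, multiply by $x_{ij}$ and sum over $j$:
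$$\mathbb E[(s_i-\omega_i)f_i(s_i)\mid\mathcal F]=\mathbb E\big[x_i^\top\tau x_i\,f_i'(s_i)+(X\tau\nabla\Lambda)_i\,f_i(s_i)\mid\mathcal F\big].$$
The last two identities give
$$v(g_i^*-\widehat g_i)=\mathbb E\big[(v-x_i^\top\tau x_i)f_i'(s_i)+(vg-X\tau\nabla\Lambda)_i\,f_i(s_i)\mid\mathcal F\big].$$
Also $v\ge\operatorname{mmse}(\alpha\sup\Psi)>0$. By Jensen's inequality and (6), it remains to prove that $\sum_i\mathbb E(x_i^\top\tau x_i-v)^2=o(d)$.

The matrix $J=(x_{ij}^2-1/d)_{ij}$ has independent centered entries with fourth moments $O(d^{-4})$. Hence $\mathbb E\|J\|^4\le\mathbb E\operatorname{tr}((JJ^\top)^2)=O(1/d)$. It follows that
$$\sum_i\mathbb E\big(x_i^\top\tau x_i-\operatorname{tr}\tau/d\big)^2\le Cd\,\mathbb E\|J\|^2=o(d).$$
Finally, $\operatorname{tr}\tau/d\to v$ in $L^2$ by Lemma 5.2(a). ∎

The third lemma says that a short transcript cannot describe how $X^\top$ acts on the unpredictable part of $g$.

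**Lemma 5.5.** *For each $d$ there is $\lambda\in[0,\delta]$ such that, uniformly over the projections in the definition of $\rho_t$,*
$$\mathbb E\|PX^\top(g-g^*)\|^2\le C\sqrt\delta\,k+o(d).$$

*Proof.* Let $Q_\lambda=\operatorname{Cov}(g\mid\mathcal F)$. We use the standard Gaussian-channel identity
$$\frac{d}{d\lambda}\,\mathbb E\operatorname{tr}Q_\lambda=-\mathbb E\operatorname{tr}(Q_\lambda^2) \tag{7}$$
(see El Alaoui and Montanari, 2022), applied conditionally on $(\Pi,D)$. Since $\mathbb E\operatorname{tr}Q_0\le Ck$, some $\lambda\in[0,\delta]$ satisfies $\mathbb E\operatorname{tr}(Q_\lambda^2)\le Ck/\delta$. Fix this $\lambda$.

Let $\zeta$ be the projection of $g-g^*$ onto the eigenspaces of $Q_\lambda$ with eigenvalue at most $\delta^{-2}$. Then
$$\mathbb E[\zeta\zeta^\top\mid\mathcal F]\preceq\delta^{-2}I,\qquad \mathbb E\|g-g^*-\zeta\|^2\le\delta^2\,\mathbb E\operatorname{tr}(Q_\lambda^2)\le C\delta k. \tag{8}$$
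So it suffices to bound $\mathbb E\|q\|^2$, where $q=PX^\top\zeta$. Note that $\|q\|^2=\langle X,\zeta q^\top\rangle$.

Using independent standard Gaussian vectors $N'\in\mathbb R^k$ and $N''\in\mathbb R^d$, put
$$\tilde\zeta=\zeta+N',\qquad \tilde q=q+PN'',\qquad Z=(\theta,\tilde\zeta,\tilde q).$$
Given $(\Pi,\theta)$, compare the law of $(\tilde\zeta,\tilde q)$ with $N(0,I)\otimes N(0,P)$. The chain rule and Lemma 5.1(c) then give
$$I(Z;\mathcal F\mid\Pi)\le I(\theta;D\mid\Pi)+\tfrac\lambda2\,\mathbb E\|g\|^2+\tfrac12\,\mathbb E(\|\zeta\|^2+\|q\|^2)\le Ck.$$

Draw $R=\lceil\delta^2k\rceil$ copies $Z^1,\dots,Z^R$ independently from the law of $Z$ given $\mathcal F$. Since $X$ is a function of $\mathcal F$, conditional independence gives
$$I(X;\Pi,Z^1,\dots,Z^R)\le H(\Pi)+CRk.$$
The entropy of the transcript is paid only once for all $R$ copies.

Let $A=R^{-1}\sum_l\tilde\zeta^l(\tilde q^l)^\top$. Then $\mathbb E\langle X,A\rangle=\mathbb E\|q\|^2$. By (8) and Cauchy–Schwarz, applied to each column,
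$$\big\|\mathbb E[\zeta q^\top\mid\mathcal F]\big\|_F^2\le\delta^{-2}\,\mathbb E[\|q\|^2\mid\mathcal F].$$
Since $P$ has rank at most $k$, we also have $\mathbb E[\|\tilde\zeta\|^2\|\tilde q\|^2]\le Ck^2$. For large $d$ these bounds give
$$\mathbb E\|A\|_F^2\le Ck^2/R+C\delta^{-2}k\le Ck^2/R.$$
Lemma C.3(a) now yields
$$\mathbb E\|q\|^2\le Ck\sqrt{\frac{H(\Pi)}{Rd}+\frac kd}\le C\sqrt\delta\,k+o(d),$$
because $R=\Theta(d)$ and $H(\Pi)=o(d^2)$. ∎

### 5.3 Completing the proof

*Proof of Theorem 3.1.* Up to a rounding error whose expected squared norm is $o(1)$,
$$\Delta_t=X_t^\top(g_t-g^*)+X_t^\top(g^*-\widehat g_t)+a_t(\theta-w_t).$$
The last term has expected squared norm at most $C\delta^2d+o(d)=C\delta k+o(d)$. Apply Lemma 5.5 to the first term, and Lemmas 5.4 and 5.3 to the second. This gives
$$\rho_t\le C\sqrt\delta+C\delta\sum_{u<t}\rho_u.$$
By induction, $\rho_t\le C\sqrt\delta\,(1+C\delta)^{t-1}$. Since $\delta T\le\alpha(K+1)$, we conclude that $\rho_t\le C\sqrt\delta$ for all $t\le T$.

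Let $U=U_T\cup\{T\}$, and put
$$h=\sum_{u\in U}r_u,\qquad \gamma^\circ=\sum_{u\in U}a_u,\qquad e=\sum_{u\in U}e_u,\qquad w^\circ=\mu(h,\gamma^\circ).$$
By Lemma 5.1(b) and (4),
$$\operatorname{Law}(\theta\mid\Pi_T)\propto\pi_{h,\gamma^\circ}\exp(\Lambda),\qquad \nabla\Lambda=e,\qquad \mathbb E\|e\|^2\le C\sqrt\delta\,d+o(d). \tag{9}$$
Let $\tau$ now correspond to $(h,\gamma^\circ)$. Taking $f=1$ in (3) gives $\mathbb E[\theta\mid\Pi_T]-w^\circ=\mathbb E[\tau e\mid\Pi_T]$. Both $\widehat w$ and $w^\circ$ are functions of $\Pi_T$, so
$$
\begin{aligned}
\mathbb E\|\widehat w-\theta\|^2&\ge\mathbb E\big\|\theta-\mathbb E[\theta\mid\Pi_T]\big\|^2\\
&=\mathbb E\|\theta-w^\circ\|^2-\mathbb E\big\|\mathbb E[\theta\mid\Pi_T]-w^\circ\big\|^2\\
&\ge d\big(\operatorname{mmse}(\gamma^\circ)-C\sqrt\delta\big)-o(d).
\end{aligned}
$$
By (10) in Appendix A, $\gamma^\circ=\gamma_T+a_T$ tends to $\gamma(K)$ as $m\to\infty$. Let $d\to\infty$ and then $m\to\infty$. ∎

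## A Proof of the Upper Bound

We use the master theorem of Yang (2020), in its form for rectangular matrices.

**Theorem A.1 (Yang).** *Take finitely many independent $k\times d$ matrices with i.i.d. $N(0,1/d)$ entries, where $k/d\to\delta$. Starting from independent standard Gaussian vectors, form a fixed number of vectors by applying polynomially bounded measurable functions coordinatewise, and by multiplying by the matrices or their transposes.*

*Assign a scalar random variable $[z]$ to each vector $z$. Initial vectors receive independent standard normals, coordinatewise functions commute with $[\cdot]$, and*
$$[Xz]=\mathsf Z(Xz)+\sum_qc_q[q],\qquad [X^\top q]=\mathsf Z(X^\top q)+\delta\sum_zc_z[z].$$
*The sums run over the earlier products $X^\top q$ and $Xz$, respectively. The $c_q$ are the coefficients of the linear regression of $[z]$ on the variables $\mathsf Z(X^\top q)$. The $c_z$ are those of $[q]$ on the variables $\mathsf Z(Xz)$.*

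*The families $\mathsf Z(X\,\cdot)$ and $\mathsf Z(X^\top\cdot)$, over all the matrices, are centered Gaussian. They are independent of each other and of the initial variables, and*
$$\mathbb E\,\mathsf Z(Xz)\mathsf Z(Xz')=\mathbb E\big([z][z']\big),\qquad \mathbb E\,\mathsf Z(X^\top q)\mathsf Z(X^\top q')=\delta\,\mathbb E\big([q][q']\big).$$
*Then the coordinate average of any polynomially bounded function of vectors in $\mathbb R^d$, or of vectors in $\mathbb R^k$, converges almost surely to the corresponding expectation.*

*Proof of Lemma 5.2.* First consider (2) without rounding. By (A1), $\theta$ is a coordinatewise function of a Gaussian vector, with linear growth. By (A2) and Lemmas C.1 and C.2, all the other maps involved are polynomially bounded. So Theorem A.1 applies. We show by induction that
$$[r_t]=a_t[\theta]+\mathsf Z(X_t^\top\widehat g_t),\qquad \operatorname{Var}\mathsf Z(X_t^\top\widehat g_t)=a_t.$$

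Assume this for earlier steps. The steps in $U_t$ read distinct blocks, none of which is $D_t$. So $[h_t]$ is $\gamma_t[\theta]$ plus independent Gaussian noise of variance $\gamma_t$, and $([\theta],[h_t])$ is independent of the family $\mathsf Z(X_t^\top\cdot)$. The regression terms in $[X_t\theta]$ and $[X_tw_t]$ therefore vanish.

Thus $S=[X_t\theta]$ and $\Omega=[X_tw_t]$ are jointly Gaussian, with $\mathbb ES^2=1$ and $\mathbb ES\Omega=\mathbb E\Omega^2=1-v_t$. This is the law in the definition of $\Psi(v_t)$, which gives the claimed variance. By Lemma C.2(a),
$$\mathbb E\big(\Omega[\widehat g_t]\big)=0,\qquad \mathbb E\big((S-\Omega)[\widehat g_t]\big)=v_t\Psi(v_t).$$
The variable $[\widehat g_t]$ depends on the family $\mathsf Z(X_t\,\cdot)$ only through $S$ and $\Omega$. Its regression on that family is therefore $\Psi(v_t)(S-\Omega)$. Hence
$$[X_t^\top\widehat g_t]=\mathsf Z(X_t^\top\widehat g_t)+a_t([\theta]-[w_t]),$$
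which completes the induction. Part (a) follows, since the mean of a Stein kernel is the variance.

Since $\mathbb E[g(Y,S)\mid S]=0$, we have $[X_u^\top g_u]=\mathsf Z(X_u^\top g_u)$. Thus
$$[\Delta_u]=\mathsf Z(X_u^\top g_u)-\mathsf Z(X_u^\top\widehat g_u),$$
which gives (b). It also shows that $[\tau_t\bar\Delta_t]$ is independent of $\mathsf Z(X_t^\top\cdot)$. So $[X_t\tau_t\bar\Delta_t]$ has no regression term, which gives (c).

Finally, the regression of $[\tau_t]\,\mathsf Z(X_t^\top g_t)$ on $\mathsf Z(X_t^\top\cdot)$ is $v_t\mathsf Z(X_t^\top g_t)$. So $[X_t\tau_tX_t^\top g_t]-v_t[g_t]$ is centered Gaussian with variance $\delta\,\mathbb E([\tau_t]^2)\,\mathbb E([g_t]^2)\le C\delta$. This gives (d).

Every vector above has norm at most a fixed polynomial in $\max_t\|X_t\|$ times $\sqrt d+\|\theta\|+\|\xi\|$, where $\xi$ collects the label noise. The normalized inner products therefore have bounded moments of all orders, and their limits also hold in $L^2$.

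Now restore rounding. Except with probability $e^{-\Omega(d)}$, all partial sums are $O(\sqrt d)$ and clipping is inactive. Since $\mu$ is Lipschitz in $h$ and $\widehat g$ is Lipschitz in $\omega$, rounding changes each $r_t$ by $o(1)$ in norm. The kernel $\tau$ is bounded and continuous, and the empirical laws above converge with all moments. So $\tau_t\bar\Delta_t$ and $\tau_tX_t^\top g_t$ change by $o(\sqrt d)$, and $\operatorname{tr}\tau$ changes by $o(d)$. No limit is affected. ∎

*Proof of Theorem 3.2.* The algorithm stores $O(m)$ vectors, with $O(\log d)$ bits per entry. By Lemma 5.2(a), its error tends to $\operatorname{mmse}(\gamma_{\lfloor Km\rfloor+1})$.

The recursion $\gamma_t=\frac\alpha m\sum_{u\in U_t}\Phi(\gamma_u)$ is a Riemann sum for (1). Since $\Phi$ is bounded and Lipschitz,
$$|\gamma_t-\gamma(t/m)|\le\frac Cm+\frac Cm\sum_{u<t}|\gamma_u-\gamma(u/m)|.$$
By induction,
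$$|\gamma_t-\gamma(t/m)|\le C/m\qquad\text{for }t\le\lceil Km\rceil+1. \tag{10}$$
Take $m$ large. ∎

## B Proof of Theorem 3.3

We keep the notation of Section 5.3. Its bounds hold with the same constants for every sequence of seeds, so it suffices to treat deterministic learners.

**(a)** Each coordinate of $\pi_{h,\gamma^\circ}$ is a Gaussian of precision at least $c$, multiplied by $e^\chi$. By the Holley–Stroock (1987) perturbation principle and tensorization, every $\nu\propto\pi_{h,\gamma^\circ}e^\Lambda$ satisfies
$$\mathrm{KL}(\nu\,\|\,\pi_{h,\gamma^\circ})\le C\,\mathbb E_\nu\|\nabla\Lambda\|^2.$$
By (9),
$$I(\theta;\Pi_T\mid h)\le\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(\theta\mid\Pi_T)\,\|\,\pi_{h,\gamma^\circ}\big)\le C\sqrt\delta\,d+o(d).$$
Take $m$ large.

**(b)** We have $F(w)-F(\theta)=\mathbb E_x\,\kappa(\langle x,\theta\rangle,\langle x,w\rangle)$. By (A2), $\kappa$ is continuous and convex in its second argument, and $0\le\kappa(s,s')\le L(s-s')^2/2$. The excess risk is therefore a continuous, nonnegative function of the Gram matrix of $(\theta,w)/\sqrt d$.

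Let $f=\langle\widehat w,\theta-w^\circ\rangle$. By (3) and (9),
$$\mathbb Ef^2=\mathbb E[\widehat w^\top\tau\widehat w]+\mathbb E[f\,\widehat w^\top\tau e].$$
Cauchy–Schwarz then gives
$$\mathbb Ef^2\le CB^2d\,(1+\mathbb E\|e\|^2)\le CB^2\sqrt\delta\,d^2+o(d^2).$$

Let $d\to\infty$ and then $m\to\infty$. By this bound and Lemma 5.2(a), the Gram matrix of $(\theta-w^\circ,w^\circ,\widehat w)/\sqrt d$ approaches a compact set in probability. In that set, the first vector is orthogonal to the other two, and the squared norms are $v(K)$, $1-v(K)$ and at most $B^2$.

For any Gram matrix in this set we can write
$$\langle x,\theta\rangle=\sqrt{1-v(K)}\,G+\sqrt{v(K)}\,G',\qquad \langle x,\widehat w\rangle=cG+G'',$$
where $|c|\le B$ and $G''$ is centered and independent of $(G,G')$. Jensen's inequality bounds the excess risk below by $\mathcal R_B(v(K))$. Continuity and nonnegativity give the lower bound.

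For the upper bound, let $c$ attain the minimum in $\mathcal R_B(v(K))$. Replace the output $w$ of (2) by $c\sqrt d\,w/\|w\|$, or by $0$ if $v(K)=1$. Lemma 5.2(a), (10) and the quadratic bound on $\kappa$ finish the proof. ∎

## C Additional Lemmas

The Stein kernel of a positive density $q$ with mean $\mu_q$ is
$$\tau_q(s)=\frac1{q(s)}\int_s^\infty(b-\mu_q)q(b)\,db=\frac1{q(s)}\iint_{a<s<b}(b-a)\,q(a)q(b)\,da\,db.$$
It satisfies $(\tau_qq)'=-(s-\mu_q)q$. This gives (3), and also $\mathbb E_q\tau_q=\operatorname{Var}(q)$.

If $q=e^{-W}$ with $W''\ge1/v$, then $\tau_q\le v$. Indeed, $b-a\le v(W'(b)-W'(a))$, and
$$\iint_{a<s<b}(W'(b)-W'(a))\,q(a)q(b)\,da\,db=q(s).$$

**Lemma C.1.** *The Stein kernel of $\pi_{h,\gamma}$ is bounded uniformly in $h\in\mathbb R$ and $\gamma\ge0$, and $\mu$ is Lipschitz in $h$. The function $\operatorname{mmse}$ is positive, and $0\le-\operatorname{mmse}'\le\mathbb E\theta_1^4$.*

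*Proof.* The density $\pi_{h,\gamma}$ is within a factor $e^{2\|\chi\|_\infty}$ of a Gaussian density of precision $c+\gamma$. The double integral therefore gives $\tau\le e^{6\|\chi\|_\infty}/c$. This also bounds $\partial_h\mu=\operatorname{Var}(\pi_{h,\gamma})$. By the scalar case of (7), $-\operatorname{mmse}'$ is the expected square of the posterior variance, which is at most $\mathbb E\theta_1^4$. ∎

**Lemma C.2.** *Let $v\in(0,1]$.*

*(a) The function $\widehat g$ is $L$-Lipschitz in $\omega$, and $|\widehat g(y,\omega,v)|\le|g(y,\omega)|+L$. We have $\mathbb E[g(Y,S)\mid S,\Omega]=0$ and $\mathbb E[S-\Omega\mid Y,\Omega]=v\,\widehat g(Y,\Omega,v)$. The function $\Psi$ is bounded, nonincreasing and $L^2$-Lipschitz.*

*(b) For all $y$ and $\omega$, the equation*
$$f'(s)+\Big(g(y,s)-\frac{s-\omega}v\Big)f(s)=g(y,s)-\widehat g(y,\omega,v)$$
*has a solution with $|f|,|f'|\le C$.*

*Proof.* Let $q=e^{-W}$ be the density proportional to $p(y\mid s)e^{-(s-\omega)^2/2v}$. Then $1/v\le W''\le1/v+L$, and $\operatorname{Var}(q)\le v$.

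(a) Differentiating $\int p(y\mid s)\,dy=1$ shows that $g$ has conditional mean zero. The identity $\mathbb E_qW'=0$ gives $\mu_q=\omega+v\widehat g$. Also $|\partial_\omega\widehat g|=|\operatorname{Cov}_q(g,s)|/v\le L$. Since $g(y,\cdot)$ is $L$-Lipschitz, $|\widehat g-g(y,\omega+v\widehat g)|\le L$. Since it is also nonincreasing, the bound on $|\widehat g|$ follows.

For $v'<v$, construct $\Omega$, $\Omega'$ and $S$ in this order from independent Gaussian increments, with variances $1-v$, $v-v'$ and $v'$. Then $\widehat g(Y,\Omega,v)=\mathbb E[\widehat g(Y,\Omega',v')\mid Y,\Omega]$. Conditional expectation minimizes squared error, so
$$0\le\Psi(v')-\Psi(v)\le\mathbb E\big(\widehat g(Y,\Omega',v')-\widehat g(Y,\Omega,v')\big)^2\le L^2(v-v').$$
Finally, $\Psi\le\mathbb E\,g(Y,S)^2<\infty$.

(b) Take
$$f(s)=\frac1{q(s)}\int_{-\infty}^s(g-\widehat g)\,q=-\frac1{q(s)}\iint_{a<s<b}\big(g(y,b)-g(y,a)\big)q(a)q(b)\,da\,db.$$
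It solves the equation, and $|f|\le L\tau_q\le Lv$. Differentiating the equation gives $(f'q)'=(\partial_sg+W''f)q$, where the factor in parentheses is bounded by $C$. Since $f'q$ vanishes at $\pm\infty$,
$$|f'(s)|\le\frac C{q(s)}\min\Big\{\int_{-\infty}^sq,\ \int_s^\infty q\Big\}\le C\sqrt{\pi v/2}.$$
The last inequality uses $W''\ge1/v$ on the side of $s$ away from the mode. ∎

**Lemma C.3.** *Let $X\in\mathbb R^{k\times d}$ have i.i.d. $N(0,1/d)$ entries. Let the matrix $A$ be a function of a random variable $Z$, and put $\mathcal I=I(X;Z)$.*

*(a) If $A\in\mathbb R^{k\times d}$, then $\mathbb E\langle X,A\rangle\le\sqrt{2\,\mathcal I\,\mathbb E\|A\|_F^2/d}$.*

*(b) If $0\preceq A\preceq\beta I_d$, then $\mathbb E\operatorname{tr}(XAX^\top)\ge\frac kd\,\mathbb E\operatorname{tr}A-2\beta\sqrt{k\mathcal I/d}$.*

*Proof.* Let $X'$ be an independent copy of $X$. The variational formula for relative entropy gives
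$$\mathbb Ef(X,Z)\le\mathcal I+\mathbb E_Z\log\mathbb E_{X'}e^{f(X',Z)}.$$
For (a), take $f=\lambda\langle X,A\rangle$. The inner logarithm equals $\lambda^2\|A\|_F^2/(2d)$.

For (b), take $f=\lambda\big(\frac kd\operatorname{tr}A-\operatorname{tr}(XAX^\top)\big)$. Since $\log\mathbb Ee^{-a(G^2-1)}\le a^2$ for $a\ge0$, the inner logarithm is at most $\lambda^2k\beta^2/d$.

In both cases, divide by $\lambda>0$ and optimize over $\lambda$. ∎
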